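# A Short Proof of the Minimax Risk Formula for Uniformity Testing under Missing-Ball Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing whether $N$ independent Poisson counts all have mean $n/N$, against rate vectors outside an $\ell_p$ ball, $0<p\le 2$. Kipnis determined the asymptotic minimax risk of this problem for $N=o(n^2)$. We give a short proof of his theorem, uniformly in the radius of the ball and in $p$. Both bounds come from one application of Lyapunov's central limit theorem to one quadratic statistic. The upper bound then follows from the power-mean inequality, and the lower bound from expanding a square. The proof involves no screening of alternatives, no optimization over priors, and no expansion of a log-likelihood ratio. A subsampling argument transfers the formula to multinomial data without a conditional limit theorem.

## I. Introduction

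### A. Background and Motivation

Suppose that occurrences are counted in $N$ categories, and that the counts follow the model

$$
H(Q):\quad O_i\sim \mathrm{Pois}(nQ_i)\quad\text{independently for } i=1,\dots,N,
$$

where $n>0$ is known and $Q\in\mathbb R_+^N$ is not. The task is to decide whether $Q$ equals $U=(1/N,\dots,1/N)$. Many tests do so with a sample size of optimal order, so comparing them requires the limiting value of the optimal error. Kipnis [1] showed that this value is the error of testing between two unit-variance normal laws. Our purpose is to derive this result directly.

### B. Problem Formulation

Write $\mathbb P_Q$ and $\mathbb E_Q$ for probability and expectation under $H(Q)$. A test $\psi$ maps the counts to a rejection probability in $[0,1]$. For $\epsilon>0$ and $p\in(0,2]$, define

$$
R(\psi;Q):=\mathbb E_U[\psi]+\mathbb E_Q[1-\psi],\qquad
V_\epsilon:=\{Q\in\mathbb R_+^N:\|Q-U\|_p\ge\epsilon\},
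$$

$$
R^*(V_\epsilon):=\inf_\psi\sup_{Q\in V_\epsilon}R(\psi;Q).
$$

Our upper bound on $R^*(V_\epsilon)$ uses a $\{0,1\}$-valued test, so it makes no difference whether randomization is allowed.

The parameters $n,\epsilon,p$ may all depend on $N$. **All limits are taken as $N\to\infty$ with $N=o(n^2)$.** Nothing else is assumed about $n/N$. We write $Z$ for a standard normal variable and $\Phi$ for its distribution function, with $\Phi(-\infty)=0$.

### C. Previous Work

The result proved here is Theorem 7 of [1], together with its Corollary 8. Earlier, Ermakov [3] established the asymptotic minimaxity of chi-squared tests with $o(n^2)$ cells, for a fixed sample size and $\ell_2$ alternatives. The companion note [2] proves the multinomial lower bound for $n=O(N)$ by approximating the log-likelihood ratio and establishing a conditional central limit theorem.

Our ingredients have the following sources.

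- **The statistic** is Zelterman's corrected chi-squared statistic [4]. Its mean and variance underlie the rate-optimal tests of [5], [6]. It appears in [1] as an approximation to the minimax statistic. The same test that we use is analyzed in [2], under the null and one prior.
- **Its decomposition** into a quadratic and a linear part is used by Kim [7] to prove asymptotic normality under multinomial sampling.
- **The random-sign prior** and its second-moment bound go back to Ingster [8] and Paninski [9]. It is also the prior used in [1].
- **The lower-bound principle** is that a statistic which accounts for the whole second moment of the likelihood ratio must be optimal. Moitra and Wein [10] formulate this in terms of ROC curves and apply it to the spiked Wigner model. Our $L^2$ version is close to the small subgraph conditioning method [11], [12].

We prove everything we need from these works. Apart from elementary inequalities and basic facts on weak convergence, the only result we import is Lyapunov's theorem.

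### D. Contributions

Set

$$
u:=\frac{1}{\sqrt2}\,\epsilon^2 nN^{3/2-2/p}.
$$

We give a self-contained proof that

$$
R^*(V_\epsilon)=2\Phi(-u/2)+o(1),
$$

uniformly in $\epsilon$ and $p$. We also recover the multinomial lower bound of [2], without the assumption $n=O(N)$.

### E. Significance of the contributions

The formula is due to Kipnis, and our contribution is the proof. The table shows what replaces each stage of the original argument.

| Stage in [1] | Replacement |
|---|---|
| Restricting the alternatives with sum, chi-squared and max tests | Not needed: one test handles all of $V_\epsilon$ |
| Passing to a Bayesian game and optimizing over product priors | The power-mean inequality (1) |
| A limit theorem for a general family of histogram statistics | Lyapunov's theorem for one quadratic statistic |
| Moment expansions and a limit theorem for the log-likelihood ratio | The expansion of a square in (8) |

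### F. Proof Technique

The mean of our statistic is proportional to $\|Q-U\|_2^2$. The same norm controls its variance and the largest rate. Hence the statistic is asymptotically normal whenever its mean is bounded, and concentrated whenever its mean diverges. This gives the upper bound.

For the lower bound we reuse that normal limit. The likelihood ratio of the random-sign prior has a second moment no larger than that of the limiting Gaussian likelihood ratio. This forces the two to be close in $L^2$, up to a truncation, so no test can beat the Gaussian risk.

### G. Paper outline

Section II introduces the statistic and states its properties. Section III states the main results, and Section IV treats multinomial sampling. Section V contains the proofs.

## II. Preliminaries

### A. Normalization

Put

$$
\lambda:=\frac nN,\qquad s:=\frac n{\sqrt N},\qquad
\delta:=\epsilon N^{1-1/p},\qquad\text{so that}\quad u=\frac{s\delta^2}{\sqrt2}.
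$$

The assumption $N=o(n^2)$ says that $s\to\infty$. For $Q\in\mathbb R_+^N$, put

$$
d_Q:=\sqrt N\,\|Q-U\|_2,\qquad u_Q:=\frac{s\,d_Q^2}{\sqrt2}.
$$

The power-mean inequality $N^{-1/p}\|a\|_p\le N^{-1/2}\|a\|_2$ holds for all $0<p\le2$. It gives $d_Q\ge\delta$ on $V_\epsilon$, that is,

$$
u_Q\ge u\qquad\text{for all }Q\in V_\epsilon. \tag{1}
$$

### B. Poisson moments

All the moments we need come from the classical generating function of the Charlier polynomials.

**Lemma 1.** *Let $O\sim\mathrm{Pois}(\mu)$ with $\mu\ge0$. Define*

$$
G(z):=e^{-\mu z}(1+z)^O,\qquad Y:=G''(0)=(O-\mu)^2-O.
$$

*Then, for an absolute constant $C$:*

*(i) $\mathbb E[G(z)G(w)]=e^{\mu zw}$ for all real $z,w$;*

*(ii) $\mathbb E[Y]=0$, $\ \mathbb E[Y^2]=2\mu^2$, and $\ \mathbb E[Y^4]\le C(\mu^2+\mu^4)$.*

See Section V-A for the proof.

### C. Asymptotic normality of the quadratic statistic

Define

$$
T:=\frac1{\sqrt2\,s}\sum_{i=1}^N\big[(O_i-\lambda)^2-O_i\big].
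$$

**Proposition 2.** *Let $Q=Q^{(N)}\in\mathbb R_+^N$ be any sequence of rate vectors. Under $H(Q)$:*

*(i) if $u_Q$ is bounded, then $T-u_Q\to Z$ in distribution;*

*(ii) if $u_Q\to\infty$, then $T/u_Q\to1$ in probability.*

See Section V-B for the proof. Part (i) includes the null, where $u_U=0$.

## III. Main Results

### A. Upper bound

We threshold $T$ halfway between its null mean and its smallest mean over $V_\epsilon$.

**Theorem 3.** *The test $\psi_T:=\mathbf 1\{T>u/2\}$ satisfies*

$$
\sup_{Q\in V_\epsilon}R(\psi_T;Q)\le2\Phi(-u/2)+o(1).
$$

See Section V-C for the proof.

### B. Lower bound

For $\delta\le1$ and $\sigma\in\{-1,1\}^N$, let $Q^\sigma_i:=(1+\delta\sigma_i)/N$. These vectors are nonnegative and satisfy

$$
\|Q^\sigma-U\|_p=\epsilon,\qquad u_{Q^\sigma}=u. \tag{2}
$$

Let $\pi$ be the law of $Q^\sigma$ for uniformly random $\sigma$. It is supported on $V_\epsilon$. If $u$ is bounded, then $\delta^2=\sqrt2\,u/s\to0$, so $\pi$ is defined for all large $N$.

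**Theorem 4.** *If $u\to c\in[0,\infty)$, then*

$$
\liminf_{N\to\infty}\ \inf_\psi\ \mathbb E_{Q\sim\pi}[R(\psi;Q)]\ge2\Phi(-c/2).
$$

See Section V-D for the proof.

### C. The minimax risk

**Theorem 5.** *As $N\to\infty$ with $N=o(n^2)$,*

$$
\sup_{\epsilon>0,\ 0<p\le2}\big|R^*(V_\epsilon)-2\Phi(-u/2)\big|\to0. \tag{3}
$$

*In particular, if $\lim R^*(V_\epsilon)\in(0,1]$, then*

$$
\frac{R^*(V_\epsilon)}{2\Phi(-u/2)}\to1.
$$

See Section V-E for the proof. The second assertion is Theorem 7 of [1].

Corollary 8 of [1] states that $R^*(V_\epsilon)\to2\Phi(-c/2)$ when $u\to c\in(0,\infty)$ and either $N=o(n^2)$ or $\delta\to0$. It also follows from (3), since $s=\sqrt2\,u/\delta^2$ makes these two conditions equivalent.

Theorems 3–5 further show that $\psi_T$ is asymptotically minimax, and that $\pi$ is asymptotically least favorable when $u$ is bounded.

## IV. Discussions

### A. Multinomial sampling

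Suppose now that $n$ is an integer and that the counts come from exactly $n$ independent draws from a probability vector $Q$. Let $R^*_{\rm mult}$ be the minimax risk against the probability vectors in $V_\epsilon$, with randomized tests allowed.

**Corollary 6.** *If $u\to c\in[0,\infty)$, then $R^*_{\rm mult}\to2\Phi(-c/2)$.*

See Section V-F for the proof. The lower bound holds in particular for nonrandomized tests, so it contains Theorem 2.1 of [2].

There is no need to condition on the total count. A small relative change in $n$ or $\epsilon$ barely changes $u$, so the usual Poissonization argument by subsampling preserves the sharp constant.

## V. Proofs

### A. Proof of Lemma 1

Since $\mathbb E[t^O]=e^{\mu(t-1)}$,

$$
\mathbb E\Big[\prod_{j=1}^kG(z_j)\Big]=e^{\mu P_k},\qquad
P_k:=\prod_{j=1}^k(1+z_j)-1-\sum_{j=1}^kz_j .
$$

Here $P_1=0$ and $P_2=z_1z_2$, which proves (i).

The expectation on the left is a locally uniformly convergent series of entire functions, so it may be differentiated term by term. Therefore $\mathbb E[Y^k]$ is $2^k$ times the coefficient of $z_1^2\cdots z_k^2$ in $\sum_{r\ge0}\mu^rP_k^r/r!$. For $k=1$ and $k=2$ this gives $0$ and $2\mu^2$.

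Let $k=4$. The terms with $r\le1$ contribute nothing, because $P_4$ has degree one in each variable. The terms with $r\ge5$ contribute nothing, because every monomial of $P_4$ has total degree at least two. Thus $\mathbb E[Y^4]$ is a fixed linear combination of $\mu^2,\mu^3,\mu^4$. Since $\mu^3\le\mu^2+\mu^4$, (ii) follows. ∎

### B. Proof of Proposition 2

We use Lyapunov's theorem [13, Thm. 27.3] in the following form. Suppose that, for each $N$, the variables $W_1,\dots,W_N$ are independent with mean zero, and that $\sum_i\mathbb E[W_i^2]\to1$ and $\sum_i\mathbb E[W_i^4]\to0$. Then $\sum_iW_i\to Z$ in distribution.

Let $\mu_i:=nQ_i$, $\theta_i:=\mu_i-\lambda$, and $Y_i:=(O_i-\mu_i)^2-O_i$. Note that $\|\theta\|_2=s\,d_Q$. Substituting $O_i-\lambda=(O_i-\mu_i)+\theta_i$ into $T$ gives

$$
T=u_Q+A+B,\qquad
A:=\frac1{\sqrt2\,s}\sum_iY_i,\qquad
B:=\frac{\sqrt2}{s}\sum_i\theta_i(O_i-\mu_i).
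$$

The vector $(\lambda,\dots,\lambda)$ has Euclidean norm $s$. The triangle inequality therefore yields

$$
\Big|\frac{\|\mu\|_2}{s}-1\Big|\le d_Q,\qquad
b:=\max_i\frac{\mu_i}{s}\le N^{-1/2}+d_Q. \tag{4}
$$

By Lemma 1 and independence across categories, $A$ and $B$ have mean zero, and

$$
\mathrm{Var}[A]=\frac{\|\mu\|_2^2}{s^2},\qquad
\mathrm{Var}[B]=\frac2{s^2}\sum_i\theta_i^2\mu_i\le2\sqrt2\,b\,u_Q. \tag{5}
$$

(i) If $u_Q$ is bounded, then $d_Q^2=\sqrt2\,u_Q/s\to0$. By (4) and (5), $b\to0$, $\mathrm{Var}[A]\to1$, and $\mathrm{Var}[B]\to0$. Lemma 1 also gives

$$
\sum_i\mathbb E\Big[\Big(\frac{Y_i}{\sqrt2\,s}\Big)^4\Big]
\le\frac C4\sum_i\frac{\mu_i^2}{s^2}\cdot\frac{1+\mu_i^2}{s^2}
\le\frac C4\,(s^{-2}+b^2)\,\mathrm{Var}[A]\to0.
$$

Hence $A\to Z$ in distribution, while $B\to0$ in probability.

(ii) If $u_Q\to\infty$, then $d_Q=o(\sqrt{u_Q})$ because $s\to\infty$. By (4) and (5), both variances are $o(u_Q^2)$. Chebyshev's inequality gives $(A+B)/u_Q\to0$ in probability. ∎

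### C. Proof of Theorem 3

For each $N$, choose $Q\in V_\epsilon$ whose risk is within $1/N$ of the supremum. By compactness of $[0,\infty]^2$, it suffices to prove the bound along subsequences on which $u\to c$ and $u_Q\to c'$, with $c,c'\in[0,\infty]$. By (1), $c'\ge c$.

Proposition 2(i) under the null gives $\mathbb P_U[T>u/2]\to\Phi(-c/2)$. Under $H(Q)$, inequality (1) gives

$$
\mathbb P_Q[T\le u/2]\le\mathbb P_Q[T\le u_Q/2]\to\Phi(-c'/2)\le\Phi(-c/2).
$$

The limit follows from Proposition 2(i) if $c'<\infty$, and from Proposition 2(ii) if $c'=\infty$. Adding the two error probabilities proves the claim. ∎

### D. Proof of Theorem 4

Let $\mathbb P_\pi:=2^{-N}\sum_\sigma\mathbb P_{Q^\sigma}$, with expectation $\mathbb E_\pi$, and let $L:=d\mathbb P_\pi/d\mathbb P_U$. Let $\ell(z):=e^{cz-c^2/2}$ be the likelihood ratio of $Z+c$ to $Z$.

The likelihood ratio of $\mathrm{Pois}(\lambda(1+z))$ to $\mathrm{Pois}(\lambda)$ at $O_i$ is $G_i(z):=e^{-\lambda z}(1+z)^{O_i}$. Thus $L=\prod_i\frac12\big(G_i(\delta)+G_i(-\delta)\big)$. Lemma 1(i) and $\cosh x\le e^{x^2/2}$ give

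$$
\mathbb E_U[L^2]=\cosh^N(\lambda\delta^2)\le e^{N\lambda^2\delta^4/2}=e^{u^2}\to e^{c^2}=\mathbb E[\ell(Z)^2]. \tag{6}
$$

Let $f$ be bounded and continuous. By (2) and Proposition 2(i), $\mathbb E_{Q^\sigma}[f(T)]\to\mathbb E[f(Z+c)]$ along every sequence of sign vectors. Choosing the worst $\sigma$ for each $N$ shows that this convergence is uniform in $\sigma$. Averaging over $\sigma$,

$$
\mathbb E_U[Lf(T)]=\mathbb E_\pi[f(T)]\to\mathbb E[f(Z+c)]=\mathbb E[\ell(Z)f(Z)]. \tag{7}
$$

Proposition 2(i) also gives $\mathbb E_U[f(T)^2]\to\mathbb E[f(Z)^2]$. Expanding the square and using (6) and (7), we obtain

$$
\limsup_{N\to\infty}\ \mathbb E_U\big[(L-f(T))^2\big]\le\mathbb E\big[(\ell(Z)-f(Z))^2\big]. \tag{8}
$$

Now take $f=\min(\ell,K)$ with $K\ge1$, so that $\min(1,f)=\min(1,\ell)$. Every test $\psi$ satisfies

$$
\begin{aligned}
\mathbb E_{Q\sim\pi}[R(\psi;Q)]
&=\mathbb E_U[\psi+(1-\psi)L]\ \ge\ \mathbb E_U[\min(1,L)]\\
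&\ge\mathbb E_U[\min(1,\ell(T))]-\mathbb E_U|L-f(T)|.
\end{aligned}
$$

The first term in the last line converges to

$$
\mathbb E[\min(1,\ell(Z))]=\mathbb P[Z>c/2]+\mathbb P[Z+c\le c/2]=2\Phi(-c/2).
$$

By (8) and the Cauchy–Schwarz inequality, the subtracted term has upper limit at most $\big(\mathbb E[(\ell(Z)-K)_+^2]\big)^{1/2}$. This tends to zero as $K\to\infty$, because $\ell(Z)$ is square integrable. ∎

### E. Proof of Theorem 5

If (3) fails, there are choices of $\epsilon$ and $p$ along a subsequence for which $|R^*(V_\epsilon)-2\Phi(-u/2)|$ stays bounded away from zero. Pass to a further subsequence on which $u\to c\in[0,\infty]$.

Theorem 3 gives $\limsup R^*(V_\epsilon)\le2\Phi(-c/2)$. The bound $\liminf R^*(V_\epsilon)\ge2\Phi(-c/2)$ is trivial if $c=\infty$. If $c<\infty$, it follows from Theorem 4, since $\pi$ is supported on $V_\epsilon$. This contradiction proves (3).

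If $R^*(V_\epsilon)$ has a positive limit, then $2\Phi(-u/2)$ has the same limit by (3), and their ratio tends to one. ∎

### F. Proof of Corollary 6

Poisson counts with rate vector $n'Q$ can be generated by making $M\sim\mathrm{Pois}(n'\|Q\|_1)$ independent draws from $Q/\|Q\|_1$. A uniformly chosen subsample of independent draws again consists of independent draws, and its counts can be simulated from the original counts. Fix $\gamma\in(0,1)$.

*Upper bound.* Given $n$ draws, generate $M\sim\mathrm{Pois}((1-\gamma)n)$ independently. If $M>n$, reject. Otherwise keep $M$ draws at random and apply the test of Theorem 3, with $(1-\gamma)n$ in place of $n$. Each error probability differs from its Poisson counterpart by at most $\mathbb P[M>n]\to0$. Hence

$$
\limsup R^*_{\rm mult}\le2\Phi\big(-(1-\gamma)c/2\big).
$$

*Lower bound.* Consider the Poisson model and the prior $\pi$ with $(n,\epsilon)$ replaced by $((1+\gamma)n,(1+\gamma)\epsilon)$. This replaces $u$ by $(1+\gamma)^3u$, and $\delta$ by $\delta':=(1+\gamma)\delta$, which is less than one for large $N$. With $\bar\sigma:=N^{-1}\sum_i\sigma_i$, every $i$ satisfies

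$$
\Big|\frac{NQ_i^\sigma}{\|Q^\sigma\|_1}-1\Big|
=\frac{\delta'|\sigma_i-\bar\sigma|}{1+\delta'\bar\sigma}
\ge(1+\gamma)\,\delta\,\frac{1-|\bar\sigma|}{1+|\bar\sigma|}.
$$

Since $\bar\sigma\to0$ in probability, the right side is at least $\delta$ with probability tending to one. On that event, $Q^\sigma/\|Q^\sigma\|_1\in V_\epsilon$. Moreover, $\|Q^\sigma\|_1\to1$ in probability, so the total count $M$ satisfies $\mathbb P[M\ge n]\to1$ under both the null and the prior.

Given any multinomial test, apply it to $n$ randomly chosen draws if $M\ge n$, and reject otherwise. The $\pi$-averaged risk of this Poisson test is at most the worst-case risk of the multinomial test plus an $o(1)$ term that does not depend on the test. Theorem 4 therefore gives

$$
\liminf R^*_{\rm mult}\ge2\Phi\big(-(1+\gamma)^3c/2\big).
$$

Letting $\gamma\to0$ in the two bounds proves the corollary. ∎
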